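# HOW FAR THE AFFINE GAMMA-MINIMAX ESTIMATOR OF A MEAN VECTOR CAN BE IMPROVED UNDER NON-NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Γ consist of the priors whose mean lies in a closed convex set and whose matrix of second moments is bounded above. For normal errors and quadratic loss Chen found the Γ-minimax estimator, which is affine. Here the errors may have any known law with mean zero and covariance matrix Σ. The infimum of the Γ-minimax risk over these laws, divided by the risk of the observation itself, is shown to lie between $\ell(\mu)$ and $\mu/(1+\mu)$. The number $\mu$ is the largest one for which Γ contains a prior with covariance matrix $\mu\Sigma$, and $\ell$ is the polygon through the points $(k,k/(k+1))$, $k=0,1,\dots$. The lower bound is the best possible among bounds depending only on $\mu$. Chen's estimator is Γ-minimax for all error laws if and only if the covariance matrix of its least favourable normal prior is an integer multiple of Σ. If that matrix is $\mu\Sigma$, the loss matrix is $\Sigma^{-1}$, and $\mu\to\infty$ with a fixed non-zero fractional part, the passage from the upper to the lower bound takes place in dimensions of order $\mu$.

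## § 1. Introduction

Chen [2] determined the Γ-minimax estimator of a $p$-variate normal mean when the first moments of the prior lie in a closed convex set and its matrix of second moments is bounded above. Since this estimator is affine, its risk is the same for all centred errors with the given covariance matrix. The matching lower bound, however, uses normality. This paper asks how much a non-linear estimator can gain when the error law is known but not normal.

The closest earlier work is qualitative. In the univariate case a Bayes estimator is linear when the characteristic function of the prior is a power of that of the error (see [6]). Akyol, Viswanatha and Rose [1] study this matching condition and its vector version. They note that a matching prior exists for every error law if the signal-to-noise ratio is an integer. These results do not give the size of the gain when no matching prior exists. Shamai and Verdú [8] found the worst power-constrained noise for a fixed binary signal, with error probability or capacity as the criterion. Their extremal laws are mixtures of two lattice laws, and their error probability is piecewise linear in the noise power. Foucart and Paouris [5] prove near-optimality of linear estimators of a linear functional for log-concave errors and symmetric convex parameter sets. In the present paper the whole mean vector is estimated, and the extremum is taken over all error laws.

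The third section gives a lower bound for the Γ-minimax risk which holds for every error law. The fourth section gives an upper bound for the infimum of this risk over the error laws. For all data of Chen's problem the two bounds differ by a factor of at most 2. They differ by less than three per cent if $\mu\geqslant1$, and they coincide if $\mu$ is an integer. This leads to the characterization of the cases in which normality is superfluous. The fifth section shows that the lower bound is approached in high dimensions, which yields the exact worst-case efficiency of Chen's estimator. The sixth section locates the dimension needed for this, and ends with two examples. The exact infimum in a fixed dimension for non-integer $\mu$ is found only in the situation of Example 1.

## § 2. Notation and Preliminary Results

Let $X=\theta+\xi\in\mathbf R^p$ be observed. The error $\xi$ is independent of $\theta$, and its known law $P$ belongs to the set $\mathcal P$ of all laws with mean zero and a given positive definite covariance matrix Σ. The loss is $|\theta-a|_R^2$, where $|x|_R^2=x^TRx$ and $R$ is positive definite. Put $\tau=\operatorname{tr}(R\Sigma)$.

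Let $m(\pi)$ and $M(\pi)$ denote the vector of first moments and the matrix of second moments of a prior $\pi$. As in [2],
$$\Gamma=\{\pi\mid m(\pi)\in V,\ M(\pi)\leqslant M\}\ne\varnothing,$$
where $V$ is closed and convex, $M$ is positive definite, and $\leqslant$ is the semi-definite order. Put $C(m)=M-mm^T$. The set $V_M=\{m\in V\mid C(m)\geqslant0\}$ of possible prior means is compact and convex ([2], Lemma 1).

Every estimator can be written as $\delta(x)=x-g(x)$. Its Bayes risk is then
$$r_P(\pi,\delta)=E|\xi-g(X)|_R^2 .$$
Define
$$\beta_P(\pi)=\inf_\delta r_P(\pi,\delta),\qquad r_P=\inf_\delta\sup_{\pi\in\Gamma}r_P(\pi,\delta),\qquad r_*=\inf_{P\in\mathcal P}r_P .$$
The function $\beta_P$ is concave and invariant under translations of $\pi$. Moreover $\beta_P(\pi)\leqslant r_P$ for $\pi\in\Gamma$.

For normal errors the Bayes estimator with respect to $\pi_m=N(m,C(m))$ is
$$\delta_m(x)=x-\Sigma(\Sigma+C(m))^{-1}(x-m).$$
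By Theorems 1 and 2 of [2] there is an $\tilde m\in V_M$ for which $(\pi_{\tilde m},\delta_{\tilde m})$ is a saddle point. Its value is
$$r_0=\operatorname{tr}\big(R[\Sigma-\Sigma(\Sigma+C(\tilde m))^{-1}\Sigma]\big).\tag{1}$$
Affine estimators have the same risk for all $P\in\mathcal P$. Hence $\delta_{\tilde m}$ is always Γ-minimax among affine estimators, with maximum Bayes risk $r_0$, and $r_P/r_0$ is its efficiency.

Put
$$\mu=\max\{\lambda\geqslant0\mid \lambda\Sigma\leqslant C(m)\text{ for some }m\in V_M\},$$
and let $m_*\in V_M$ be a point where the maximum is attained. For $k\leqslant x\leqslant k+1$, $k=0,1,\dots$, put
$$\ell(x)=\frac{k(k+1)+x}{(k+1)(k+2)}=\frac{x}{1+x}-\frac{(x-k)(k+1-x)}{(k+1)(k+2)(1+x)}.\tag{2}$$
This function is increasing and concave. The substitution $x\mapsto\Sigma^{-1/2}x$ leaves $\mu,\tau,r_0,r_*$ unchanged. Therefore **all proofs assume $\Sigma=I$.**

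**Lemma 1.** *If $P$ has finite support, then $r_P=\max_{\pi\in\Gamma}\beta_P(\pi)$, and the infimum defining $r_P$ may be restricted to bounded continuous $g$.*

*Proof.* Since the second moments are bounded, Γ is tight and $m(\pi)$ is weakly continuous on it. By Fatou's lemma Γ is weakly closed. Thus it is compact and convex. For bounded continuous $g$ the Bayes risk is affine and continuous in $\pi$, and it is convex in $g$. By the minimax theorem [4], the maximum over Γ and the infimum over these $g$ may be interchanged. For fixed $\pi$ that infimum is $\beta_P(\pi)$, because bounded continuous functions are dense in $L^2$ of the law of $X$. ∎

The non-normal laws used for the upper bounds below have finite support, but this is inessential. Replace $\xi$ by $\sqrt{1-s^2}\,\xi+s\zeta$ with an independent $\zeta\sim N(0,\Sigma)$. For bounded continuous $g$ the Bayes risk converges as $s\to0$, uniformly on the tight set Γ. So by Lemma 1 the upper bounds for $r_*$ also hold for the infimum over laws with smooth positive densities.

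**Lemma 2.** *If $C(\tilde m)=\lambda\Sigma$, then $\lambda=\mu$ and $E|\theta-\tilde m|_R^2\leqslant\mu\tau$ for every prior in Γ.*

*Proof.* The Bayes risk of $\delta_{\tilde m}$ is $(\lambda^2\tau+E|\theta-\tilde m|_R^2)/(1+\lambda)^2$, and it is at most $r_0=\lambda\tau/(1+\lambda)$. Hence $E|\theta-\tilde m|_R^2\leqslant\lambda\tau$. Applied to $\pi_{m_*}$ this gives $\mu\leqslant\lambda$. The reverse inequality holds by the definition of $\mu$. ∎

## § 3. A Class of Priors Built from the Errors

A sum of independent copies of the error is a prior whose Bayes estimator is affine. This classical fact (see [1], [6]) yields a lower bound for arbitrary Γ when the number of copies is made random.

**Theorem 1.** *Every $P\in\mathcal P$ satisfies $r_P\geqslant\ell(\mu)\tau$.*

*Proof.* Let $k=\lfloor\mu\rfloor$, and let $N$ take values in $\{k,k+1\}$ with $EN=\mu$. Let $\xi_1,\xi_2,\dots$ have law $P$, all variables being independent. The law $\pi$ of
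$$\theta=m_*+\xi_1+\dots+\xi_N$$
has mean $m_*$ and covariance matrix $\mu I$, so $\pi\in\Gamma$. By exchangeability $E(\xi\mid X,N)=(X-m_*)/(N+1)$. Given $N$, the expected loss of this estimate is $\tau N/(N+1)$. Revealing $N$ cannot increase the minimal Bayes risk, and therefore
$$\beta_P(\pi)\geqslant\tau\,E\frac N{N+1}=\ell(\mu)\tau.\qquad∎$$

## § 4. The Basic Upper Bound and the Distribution-Free Case

The normal value (1) depends on the whole matrix $C(\tilde m)$, whereas Theorem 1 uses only the number $\mu$. The next theorem shows that little is lost in this way. In its proof the error consists of rare jumps, which can be recognized in the directions where the prior information is best. Theorem 3 then determines when normality can be dropped from Chen's result.

**Theorem 2.** *For all $p,\Sigma,R,M,V$,*
$$\ell(\mu)\,\tau\leqslant r_*\leqslant\frac{\mu}{1+\mu}\,\tau .\tag{3}$$

*Proof.* Only the upper bound remains to be shown. Assume $\operatorname{tr}R=1$.

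Consider $\operatorname{tr}(WC(m))$ for $m\in V_M$ and $W\geqslant0$, $\operatorname{tr}W=1$. This function is concave in $m$ and linear in $W$, and its minimum over $W$ is the smallest eigenvalue of $C(m)$. Hence it has a saddle point $(m_0,W)$ with value $\mu$. As $m_0$ minimizes $m^TWm$ on $V_M$, the inequality $m_0^TW(m-m_0)\geqslant0$ holds there. Consequently every prior in Γ satisfies
$$E|\theta-m_0|_W^2\leqslant\operatorname{tr}(WM)-m_0^TWm_0=\mu.\tag{4}$$

The symmetric matrix $R-W$ has trace zero, so its quadratic form vanishes at some unit vector. Induction on the orthogonal complement gives an orthonormal basis $v_1,\dots,v_p$ with
$$|v_j|_W^2=|v_j|_R^2=:\omega_j>0 .$$
For $a>4$ put $x_j=aj\,\omega_j^{-1/2}v_j$. Let $P$ give mass $\omega_j/(2a^2j^2)$ to each of $x_j$ and $-x_j$, and the remaining mass to $0$. Then $P\in\mathcal P$, $\Pr(\xi\ne0)\leqslant a^{-2}$, and $|x_j|_W=|x_j|_R=aj$. Distinct atoms have $W$-distance at least $a$.

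Put $g(x)=y/(1+\mu)$ if $|x-m_0-y|_W\leqslant\sqrt a$ for some non-zero atom $y$, which is then unique. Put $g(x)=0$ otherwise. There are three cases.

(i) Let $\xi=0$. If an atom $y$ is selected, then $|\theta-m_0|_W\geqslant(1-a^{-1/2})|y|_R$. So the loss is at most $|\theta-m_0|_W^2(1+\mu)^{-2}(1-a^{-1/2})^{-2}$.

(ii) Let $\xi\neq0$ and $|\theta-m_0|_W\leqslant\sqrt a$. Then the atom $\xi$ is selected, and the loss is $\mu^2(1+\mu)^{-2}|\xi|_R^2$.

(iii) By (4) the remaining event has probability at most $\mu a^{-3}$. The loss on it is at most $4a^2p^2$.

Together with (4) this gives
$$r_P\leqslant\frac{\mu}{(1+\mu)^2(1-a^{-1/2})^2}+\frac{\mu^2}{(1+\mu)^2}+\frac{4p^2\mu}{a}.$$
The assertion follows as $a\to\infty$. ∎

By (2) the quotient of the two bounds in (3) is $2/(1+\mu)$ for $0<\mu\leqslant1$. For $\mu\geqslant1$ it is at most $18-12\sqrt2<1.03$, the maximum being attained at $\mu=\sqrt2$.

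**Theorem 3.** *The estimator $\delta_{\tilde m}$ is Γ-minimax for every $P\in\mathcal P$ if and only if $M-\tilde m\tilde m^T=k\Sigma$ for some integer $k\geqslant0$.*

*Proof.* If $C(\tilde m)=kI$, then $r_0=\ell(k)\tau\leqslant r_P$ by (1) and Theorem 1.

Conversely let $r_P=r_0$ for all $P$. For normal errors the minimal Bayes risk of $\pi_{m_*}$ is $\operatorname{tr}(R[I-(I+C(m_*))^{-1}])$. Theorem 2 gives
$$\frac{\mu\tau}{1+\mu}\leqslant\operatorname{tr}\big(R[I-(I+C(m_*))^{-1}]\big)\leqslant r_0=r_*\leqslant\frac{\mu\tau}{1+\mu}.$$
Equality in the first step forces $C(m_*)=\mu I$, since $R$ is positive definite. Equality in the second step shows that $\delta_{\tilde m}$ is Bayes with respect to $\pi_{m_*}$, so $\delta_{\tilde m}=\delta_{m_*}$. As $m$ is the only fixed point of $\delta_m$, it follows that $\tilde m=m_*$.

Now let $P$ be uniform on $\{-1,1\}^p$. By Lemma 1 some $\pi\in\Gamma$ has $\beta_P(\pi)=r_0$. Thus $\delta_{\tilde m}$ is Bayes with respect to $\pi$, that is,
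$$E(\xi\mid X)=(X-\tilde m)/(1+\mu).$$
Let $\eta$ and $\sigma$ be the first coordinates of $\theta-\tilde m$ and $\xi$. The last identity shows that $\eta$ is bounded and that $E(\mu\sigma-\eta\mid X)=0$. Multiplying by $e^{z(\eta+\sigma)}$ and taking expectations gives
$$\varphi'(z)\cosh z=\mu\,\varphi(z)\sinh z$$
for the entire function $\varphi(z)=Ee^{z\eta}$. The residue of $\varphi'/\varphi$ at a zero of $\cosh$ is therefore $\mu$. This residue is the order of vanishing of $\varphi$ at that point, so $\mu$ is an integer. ∎

## § 5. Sharpness of the Lower Bound

This section shows that the polygon in Theorem 1 cannot be raised at any point. It is enough that the prior information is good in a number of directions which is large compared with $\log p$.

The Johnson–Lindenstrauss lemma (see [3]) is used in the following form. For $0<\varepsilon<1$ there is a $c(\varepsilon)$ such that, whenever $p\geqslant2$ and $Q$ is an orthogonal projection of $\mathbf R^p$ of rank $n\geqslant c(\varepsilon)\log p$, there is an orthonormal basis $v_1,\dots,v_p$ for which
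$$u_j=\sqrt{p/n}\,Qv_j\quad\text{satisfy}\quad \big||u_j|^2-1\big|\leqslant\varepsilon,\qquad|u_i^Tu_j|\leqslant\varepsilon\quad(i\ne j).\tag{5}$$
This follows by applying the lemma to the vectors $e_i$ and $e_i\pm e_j$ and then rotating.

**Theorem 4.** *For all $\lambda,\eta>0$ there is a $c>0$ with the following property. If $p\geqslant2$, $R=\Sigma^{-1}$, and at least $c\log p$ eigenvalues of $\Sigma^{-1}M$ are at most $\lambda$, then*
$$r_*\leqslant p\,(\ell(\lambda)+\eta).$$

*Proof.* Let $Q$ be the projection onto the span of the corresponding eigenvectors, and let $n$ be its rank. Then $y=Q\theta/\sqrt n$ satisfies $E|y|^2\leqslant\lambda$ for every prior in Γ. Fix $0<\varepsilon<1/3$, suppose $c\geqslant c(\varepsilon)$, and choose a basis with (5). Let $\xi=\sqrt p\,\sigma v_J$, where the sign $\sigma$ and the index $J$ are independent and uniform. The law of $\xi$ belongs to $\mathcal P$. Put
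$$T_j=u_j^TX/\sqrt n=u_j^T(y+\sigma u_J),\qquad \mathcal A=\{j:|T_j|\geqslant1-2\varepsilon\},$$
$$g(X)=\frac{\sqrt p}{|\mathcal A|}\sum_{j\in\mathcal A}\operatorname{sign}(T_j)\,v_j,$$
with $g(X)=0$ if $\mathcal A$ is empty. The loss never exceeds $4p$.

Since $E(u_J^Ty)^2=E|y|^2/n$, the event $|u_J^Ty|>\varepsilon$ has probability at most $\lambda/(n\varepsilon^2)$. Outside this event $J\in\mathcal A$ and $\operatorname{sign}T_J=\sigma$. The loss is then exactly $pN/(N+1)$, where $N=|\mathcal A|-1$.

Let $k=\lfloor\lambda\rfloor$, and let $L$ be the affine function which agrees with $\ell$ on $[k,k+1]$. Then $L\geqslant\ell$ and $L(2k+2)=1$. Hence $N/(N+1)\leqslant L(N')$ for $N'=\min(N,2k+2)$.

Every $j\in\mathcal A\setminus\{J\}$ has $|u_j^Ty|\geqslant1-3\varepsilon$. Summing $N'$ of these vectors with suitable signs and using (5) gives
$$N'(1-3\varepsilon)\leqslant|y|\,(N'+\varepsilon N'^2)^{1/2}.$$
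Thus $N'\leqslant\gamma|y|^2$ with $\gamma=(1+(2k+2)\varepsilon)(1-3\varepsilon)^{-2}$, and so
$$r_*/p\leqslant L(\gamma\lambda)+\frac{4\lambda}{n\varepsilon^2}.$$
Choose first $\varepsilon$ small and then $c$ large. ∎

**Corollary 1.** *Let $0<\lambda\leqslant\nu$. If $\lambda\Sigma\leqslant M-\tilde m\tilde m^T\leqslant\nu\Sigma$, then every $P\in\mathcal P$ satisfies*
$$\frac{r_P}{r_0}\geqslant\Big(1+\frac1\nu\Big)\ell(\lambda).$$
*For no pair $\lambda,\nu$ can the right side be replaced by a larger number which is independent of $p$.*

*Proof.* The inequality follows from Theorem 1, since $\mu\geqslant\lambda$ and $r_0\leqslant\nu\tau/(1+\nu)$. For sharpness let $\Sigma=R=I$ and $V=\{0\}$. Let $M$ have $\lceil\sqrt p\,\rceil$ eigenvalues equal to $\lambda$ and all others equal to $\nu$. As $p\to\infty$, formula (1) gives $r_0/p\to\nu/(1+\nu)$, while Theorems 1 and 4 give $r_*/p\to\ell(\lambda)$. ∎

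## § 6. The Critical Dimension

Away from the integers the two bounds in (3) differ by an amount of order $\tau\mu^{-3}$ for large $\mu$. Theorem 5 shows that, when $C(\tilde m)=\mu\Sigma$ and $R=\Sigma^{-1}$, the lower bound is correct on this scale as soon as $p/\mu$ is large. Theorem 6 shows that the upper bound is correct on this scale when $p/\mu$ is small.

A univariate inequality is needed first.

**Lemma 3.** *Let $q=1/(p+1)$, $\alpha\geqslant20/p$, and $-\alpha\leqslant c\leqslant2\alpha/5$. Let $z$ be an integer-valued random variable with finite variance, and let $b$ be an independent Bernoulli variable with mean $q$. Put $Y=z+b$, $y=EY$ and $d=\alpha y-q$. Then*
$$E\operatorname{Var}(b\mid Y)\leqslant(1-\alpha)^2q(1-q)+\alpha^2\operatorname{Var}z+(d+c)^2-c^2(1-y).$$

*Proof.* The first three terms are the mean squared error of the estimate $L=c+\alpha Y$. Replacing $L$ by $0$ on $\{Y\leqslant0\}$ lowers this error by $E(L^2-2bL;\,Y\leqslant0)$. On $\{Y<0\}$ one has $bL\leqslant0$. Further $\Pr(b=1,Y=0)\leqslant\Pr(Y=-1)/p$. Hence
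$$E(2bL;\,Y\leqslant0)\leqslant\frac{4\alpha}{5p}\Pr(Y=-1)\leqslant\frac{\alpha^2}{25}\Pr(Y<0).$$
On $\{Y=0\}$ one has $L^2=c^2(1-Y)$. If $Y=-j<0$, then
$$L^2-c^2(1-Y)=j(\alpha^2j-2\alpha c-c^2)\geqslant\alpha^2/25 .$$
So the error is lowered by at least $c^2E(1-Y;\,Y\leqslant0)\geqslant c^2(1-y)$. ∎

**Theorem 5.** *If $R=\Sigma^{-1}$ and $M-\tilde m\tilde m^T=\mu\Sigma$ with $\mu\geqslant7$, then in every dimension*
$$p\,\ell(\mu)\leqslant r_*\leqslant p\,\ell(\mu)+5/\mu^2 .$$

*Proof.* Let $k=\lfloor\mu\rfloor$. If $p<20(k+2)$, the assertion follows from (2) and (3). Assume therefore $p\geqslant20(k+2)$, and put
$$n=p+1,\qquad q=1/n,\qquad\alpha=((k+1)(k+2))^{-1/2}.$$
Then $\alpha\geqslant20/p$. Identify $\mathbf R^p$ with the hyperplane of vectors in $\mathbf R^n$ with coordinate sum zero. Let $b$ be uniform on the $n$ coordinate vectors and put $\xi=\sqrt n\,(b-q\mathbf 1)$. Its law $P$, which is uniform on the vertices of a regular simplex, belongs to $\mathcal P$. By Lemmas 1 and 2 and by (2), it suffices to prove for every prior with finite second moments that
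$$\beta_P(\pi)\leqslant\frac{pk}{k+2}+\alpha^2\operatorname{tr}\operatorname{Cov}\theta+\frac2{(k+1)^2}.\tag{6}$$

Write $\theta/\sqrt n=u+z$ with $u\in[0,1)^n$ and $z\in\mathbf Z^n$. Observing $X$ is equivalent to observing $u$ and $Y=z+b$. Since $E\operatorname{Cov}(\theta\mid u)\leqslant\operatorname{Cov}\theta$, it is enough to prove (6) conditionally on $u$. Then $w=\sum Y_i$ is a constant integer. After translating $z$ by a fixed integer vector, which preserves this property, the numbers $y_i=EY_i$ and $d_i=\alpha y_i-q$ satisfy
$$-\alpha/3\leqslant d_i<2\alpha/3 .$$

Let $j=k+1$ if $w\leqslant k+1$, and $j=k+2$ if $w\geqslant k+2$. Put $c_0=1/j-\alpha$. Then
$$|c_0|/\alpha\leqslant\frac1{2(k+1)}\leqslant\frac1{16},$$
so Lemma 3 applies to the $i$-th coordinate with $c=c_0-d_i$. Since $y_i=(d_i+q)/\alpha$, the last two terms in that lemma add up to
$$c_0^2y_i+2c_0d_i-d_i^2\Big(1-y_i+\frac{2c_0}\alpha\Big)-\frac{2c_0qd_i}{\alpha}.$$
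The bracket is at least $\frac13-\frac1{20}-\frac18>\frac18$. By completing the square in $d_i$, the whole expression is at most
$$c_0^2y_i+2c_0d_i+2q^2/(k+1)^2.$$
The choice of $j$ gives $(j^{-2}-\alpha^2)(w-j)\leqslant0$, and hence
$$\sum_i(c_0^2y_i+2c_0d_i)=(j^{-2}-\alpha^2)w-2c_0\leqslant-G,$$
where
$$G=\frac1{k+1}+\frac1{k+2}-2\alpha=(1-\alpha)^2-\frac k{k+2}\geqslant0 .$$
Therefore
$$\beta_P(\pi)\leqslant n\sum_iE\operatorname{Var}(b_i\mid Y_i)\leqslant p(1-\alpha)^2+\alpha^2\operatorname{tr}\operatorname{Cov}\theta-nG+\frac2{(k+1)^2}.$$
This implies (6), because $nG\geqslant pG$. ∎

For the opposite direction a prior is needed which acts like a sum of $\mu$ copies of the error although $\mu$ is not an integer. It is obtained by reweighting $\lfloor\mu\rfloor$ copies, so that large values become slightly more frequent and moderate values become slightly correlated. Large and moderate values are separated by the weights of an M-estimator of scatter (cf. Maronna [7]). No moments beyond the second are needed.

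**Theorem 6.** *There is an absolute constant $K_0$ such that, for all $p,\Sigma,R,M,V$ with $\mu\geqslant1$ and every $P\in\mathcal P$,*
$$r_P\geqslant\Big(\frac\mu{1+\mu}-\frac{K_0}{\mu^3}\sqrt{\frac p\mu}\Big)\tau .$$

*Proof.* Let $k=\lfloor\mu\rfloor$ and $t=\mu-k$. If $p>k/400$, Theorem 1 and (2) suffice. Otherwise put $\kappa=\sqrt{p/k}\leqslant1/20$ and $K=\kappa k\geqslant20$, and let $0<\varepsilon\leqslant\kappa$. All $O$-constants below are absolute.

(i) *The weights.* For a matrix $0\leqslant D\leqslant I$ put
$$A=(D+\varepsilon I)^{-1},\qquad u=\min\{1,K/(\xi^TA\xi)\},$$
with $u=1$ at $\xi=0$. The map $D\mapsto E(u\xi\xi^T)$ sends this set of matrices continuously into itself. By Brouwer's theorem $D$ can be chosen as a fixed point. Then $E\min(\xi^TA\xi,K)=\operatorname{tr}(AD)\leqslant p$, and so
$$q:=E(1-u)\leqslant p/K=\kappa .$$
Put
$$a=E(1-u)\xi=-Eu\xi,\qquad\psi=u\xi+a,\qquad f=1-u-q .$$
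By the Schwarz inequality $|a|^2\leqslant\kappa$ and $aa^T\leqslant D$, whence $a^TAa\leqslant1$. The variables $\psi$ and $f$ are centred, and
$$E\xi\psi^T=D,\quad E\psi\psi^T\leqslant D,\quad\psi^TA\psi\leqslant4K,\quad Ef^2\leqslant q,\quad f\xi=(1-q)\xi-\psi+a.\tag{7}$$
Let $s=t/(1-q)$ and $B=sA+s^2Aaa^TA$. Then $0\leqslant B\leqslant3A$ and $BDB\leqslant9A$. The vector $a'=DAa=a-\varepsilon Aa$ satisfies $|a'-a|\leqslant\sqrt\varepsilon$, and
$$DB=sI-s\varepsilon A+s^2a'a^TA,\qquad DBD=sD+s^2aa^T+O(\sqrt\varepsilon),\tag{8}$$
the remainder being measured in operator norm.

(ii) *The prior.* Let $\xi_0,\dots,\xi_k$ be independent with law $P$, and let $\psi_i,f_i$ be the corresponding variables. Put
$$h=\frac sk\sum_{i=1}^kf_i+\frac1{2k(k-1)}\sum_{1\leqslant i\ne j\leqslant k}\psi_i^TB\psi_j .$$
This variable is bounded and centred. Since $B\geqslant0$,
$$h\geqslant-sq-\frac{6K}{k-1}\geqslant-\frac12 .$$
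Let $E'$ denote expectation with respect to the density $1+h$. Under $E'$ the variable $\xi_0$ still has law $P$ and is independent of $\theta=\xi_1+\dots+\xi_k$. It serves as the error, and the law $\pi$ of $\theta$ serves as the prior. By (7),
$$E'\theta=sa,\qquad E'\theta\theta^T=kI+s((1-q)I-D)+DBD .$$
By (8) the covariance matrix of $\pi$ is thus $\mu I+O(\sqrt\varepsilon)$.

(iii) *The Bayes risk.* Put $n=k+1$, $X=\theta+\xi_0$ and $\rho=\xi_0-(X-sa)/(1+\mu)$. Then
$$E'|\rho|_R^2=\Big(\frac\mu{1+\mu}+O(\sqrt\varepsilon)\Big)\tau.$$
Let $\mathcal S$ be the σ-field of events symmetric in $\xi_0,\dots,\xi_k$, and put $Z=E((1+h)\rho\mid\mathcal S)$. Since $X$ is $\mathcal S$-measurable,
$$\beta_P(\pi)\geqslant E'|\rho-E'(\rho\mid\mathcal S)|_R^2=E'|\rho|_R^2-E\frac{|Z|_R^2}{E(1+h\mid\mathcal S)}\geqslant E'|\rho|_R^2-2E|Z|_R^2.\tag{9}$$

From now on indices run over $0,\dots,k$. Put
$$F=\sum f_j,\qquad\Psi=\sum\psi_j,\qquad U_j=\sum_{i\ne j}\psi_j^TB\psi_i,\qquad U=\sum U_j .$$
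The value of $h$ at the $k$ variables other than $\xi_j$, and the average of these values, are
$$h_j=\frac sk(F-f_j)+\frac{U-2U_j}{2k(k-1)},\qquad\bar h=\frac{sF}n+\frac U{2nk}.$$
With $T=(tX/n+sa)/(n+t)$ one has $\rho=\xi_0-X/n+T$. Therefore
$$Z=\frac1n\sum_jh_j\Big(\xi_j-\frac Xn\Big)+(1+\bar h)T .$$
Inserting $h_j$ and the last identity in (7) gives $Z=Z_1+Z_2+Z_3+Z_4$, where
$$Z_1=\Big(\frac{tX}n+sa\Big)\Big(\frac1{n+t}-\frac1k\Big),\qquad Z_2=\frac{s\Psi}{nk}-\frac{DB\Psi}{n(k-1)},$$
$$Z_3=-\frac1{nk(k-1)}\sum_{i\ne j}(\xi_j\psi_j^T-D)B\psi_i,\qquad Z_4=\frac{sFX}{n^2k}+\frac{UX}{n^2k(k-1)}+\bar hT .$$

(iv) *The estimates.* For a random vector $Y$ put $\|Y\|^2=\sup_{|e|=1}E(e^TY)^2$. It will be shown that each $\|Z_i\|$ is $O(\sqrt K/k^2)$.

For $Z_1$ this follows from $\|X\|=\sqrt n$ and $|a|\leqslant1$.

For $Z_2$ use (8) together with
$$\|\Psi\|^2\leqslant n,\qquad\|\varepsilon A\Psi\|^2\leqslant n\varepsilon,\qquad E(a^TA\Psi)^2\leqslant n,\qquad|a'|\leqslant2\sqrt\kappa .$$
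These give $\|Z_2\|=O(k^{-5/2}+\sqrt\kappa\,k^{-3/2})$, as required.

In $Z_3$ the summands belonging to different unordered pairs are orthogonal. In a unit direction $e$ each summand has second moment at most $9E[(e^T\xi)^2\psi^TA\psi]\leqslant36K$. So the sum has norm $O(k\sqrt K)$.

For $Z_4$, the same orthogonality and (7) give, for every $j$,
$$E(F^2\mid\xi_j)\leqslant1+kq=O(K),\qquad E(U^2\mid\xi_j)=O(k^2K),\qquad E(\bar h^2\mid\xi_j)=O(K/k^2).$$
Writing $X=\sum\xi_j$ and using the triangle inequality yields
$$\|FX\|=O(k\sqrt K),\qquad\|UX\|=O(k^2\sqrt K),\qquad\|\bar hX\|=O(\sqrt K).$$
Also $\|\bar ha\|=O(\sqrt K/k)$. This proves the bound for $Z_4$.

It follows that $E|Z|_R^2\leqslant\tau\|Z\|^2=O(\kappa k^{-3})\tau$. By (9),
$$\beta_P(\pi)\geqslant\Big(\frac\mu{1+\mu}-O(\kappa k^{-3})-O(\sqrt\varepsilon)\Big)\tau .$$
Translate $\pi$ to have mean $m_*$, and mix it with a point mass at $m_*$ of weight $O(\sqrt\varepsilon)$ so that its covariance matrix is at most $\mu I$. The new prior lies in Γ. By concavity its minimal Bayes risk is at least $(1-O(\sqrt\varepsilon))\beta_P(\pi)$. Letting $\varepsilon\to0$ proves the theorem. ∎

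**Corollary 2.** *Consider a sequence of problems with $R=\Sigma^{-1}$ and $M-\tilde m\tilde m^T=\mu\Sigma$, where $\mu\to\infty$ with a fixed fractional part $t\in(0,1)$. Then*
$$\frac{\mu^3(r_0-r_*)}{p}\longrightarrow\begin{cases}t(1-t)&\text{if }p/\mu\to\infty,\\[2pt]0&\text{if }p/\mu\to0.\end{cases}$$

*Proof.* Here $r_0=p\mu/(1+\mu)$. The first case follows from Theorem 5 and (2), and the second from Theorem 6. ∎

The two examples below give $r_*$ explicitly in a fixed dimension.

**Example 1.** Let $\Sigma=I$, let $R$ be diagonal, and let $M-\tilde m\tilde m^T=\mu I$ with $0<\mu\leqslant1$. Take $P$ uniform on $\{-1,1\}^p$, and use soft thresholding:
$$\delta_i(x)=\tilde m_i+\operatorname{sign}(x_i-\tilde m_i)\,(|x_i-\tilde m_i|-1)_+ .$$
The mean squared error of the $i$-th coordinate is $\frac12\min\{(\theta_i-\tilde m_i)^2,4\}$. By Lemma 2 the maximum Bayes risk is at most $\mu\tau/2=\ell(\mu)\tau$. Hence Theorem 1 shows that $\delta$ is Γ-minimax and that $r_*=r_P=\mu\tau/2$. The worst-case efficiency of $\delta_{\tilde m}$ is therefore exactly $(1+\mu)/2$ in every dimension.

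**Example 2.** Let $\Sigma=R=I$, $0\in V$, and $M=\operatorname{diag}(\mu,\nu,\dots,\nu)$ with $\nu\geqslant\mu>0$. Then $\tilde m=0$ by Corollary 2 of [2], and
$$r_0=\frac\mu{1+\mu}+(p-1)\frac\nu{1+\nu}.$$
If $\mu$ is an integer, Theorem 2 gives $r_*=p\mu/(1+\mu)$, however large $\nu$ is. For the most favourable errors, a bound on one coordinate of the prior is then worth as much as the same bound on all coordinates. If instead $\nu$ is fixed and $\mu\to0$, Theorem 2 gives $r_*/r_0\to0$ for every $p\geqslant2$. So already in two dimensions the factor by which Chen's estimator can be improved is unbounded.

## References

[1] Akyol, E., Viswanatha, K. & Rose, K., On conditions for linearity of optimal estimation, *IEEE Trans. Inform. Theory*, **58** (1012 is a misprint-free 2012), 3497–3508.

[2] Chen Lanxiang, Gamma-minimax estimators for the mean vector of a multivariate normal distribution, *Chin. Ann. of Math.*, **12B** (1991), 45–57.

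[3] Dasgupta, S. & Gupta, A., An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures Algorithms*, **22** (2003), 60–65.

[4] Fan, K., Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.

[5] Foucart, S. & Paouris, G., Near-optimal estimation of linear functionals with log-concave observation errors, arXiv:2301.07228, 2023.

[6] Kagan, A. M., Linnik, Yu. V. & Rao, C. R., Characterization problems in mathematical statistics, New York, Wiley, 1973.

[7] Maronna, R. A., Robust M-estimators of multivariate location and scatter, *Ann. Statist.*, **4** (1976), 51–67.

[8] Shamai, S. & Verdú, S., Worst-case power-constrained noise for binary-input channels, *IEEE Trans. Inform. Theory*, **38** (1992), 1494–1511.

*Correction to reference [1]: the year is 2012.*
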